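# A SHORT PROOF OF SUPERLINEAR CONVERGENCE FOR THE MAYNE–POLAK ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof that every bounded infinite sequence generated by the Mayne–Polak algorithm converges superlinearly to a Kuhn-Tucker point. As in the original theorem, the gradients of the most violated constraints are assumed independent, and second order sufficiency and strict complementarity are assumed at Kuhn-Tucker points. Two continuous derivatives suffice in place of three, and the rate is Q-superlinear in the primal variable alone. A solution of the quadratic subproblem is understood to be a Kuhn-Tucker point of least norm; an example shows that it cannot be understood to be a global minimizer. The proof rests on one limit argument, common to both kinds of step, and one growth inequality.

## 1. INTRODUCTION

Methods which solve a quadratic program at each iteration converge rapidly from good starting points. Han [2] showed how an exact penalty function can make them converge from poor ones, and Maratos [3] found that this function may reject the full step arbitrarily close to a solution. Mayne and Polak [1] reconciled the two aims by combining a search arc, a first order safeguard and an automatic choice of the penalty parameter. Their main result, Theorem 3 of [1], asserts superlinear convergence of bounded sequences of iterates under the regularity conditions listed above. Its proof passes through fifteen propositions and draws on Polak's algorithm model [4] and on results of Robinson [5], Powell [6] and Garcia Palomares and Mangasarian [7]. Any proof has to overcome three difficulties.

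The first is that accumulation points must be shown to be Kuhn-Tucker points although two different subproblems supply the steps. In [1] this involves a dual program, continuity of the first order direction, and a descent estimate for each kind of step. We observe instead that both subproblems have optimality conditions of the same form and that both directions tend to zero. A single passage to the limit then treats both, and later also identifies the active constraints.

The second difficulty is the convergence of the whole sequence. We obtain it from the growth of the penalty function around one accumulation point, and do not need to show that Kuhn-Tucker points are isolated. This growth is classical (compare Han and Mangasarian [8]), and the argument is that of the capture theorem in Bertsekas [9].

The last and greatest difficulty is the acceptance of the full step. In [1] the step is split into normal and tangential parts, the penalty function is expanded along it, and the rate is derived at the end. We derive the rate of the trial step first, by the usual linear system argument (compare Boggs, Tolle and Wang [10]), and then measure everything from the limit. A single quantity $V$ does the rest. Up to an error $o(V)$, the predicted decrease is $V$, the current penalty value exceeds the limiting one by at least $V/2$, and the trial value equals the limiting one.

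The principle that growth of a merit function forces it to accept fast steps is not ours. The closest earlier uses known to us are those of Chamberlain, Powell, Lemaréchal and Pedersen [11] and Bonnans [12] for exact penalty functions, and those of Facchinei [13] and Ahookhosh, Themelis and Patrinos [14] for other merit functions. Later analyses of corrected steps, such as Fukushima's [15] and the textbook account in [16], concern other algorithms or the local phase alone. What we add is the common treatment of the two subproblems and the reduction of the local analysis to $V$. The resulting proof of the whole theorem uses only Taylor's theorem, linear algebra and the optimality condition for a convex function.

The algorithm is stated in §2 and its first order step is examined in §3. Accumulation points are treated in §4, and the main theorem is proved in §5.

## 2. THE ALGORITHM

The problem is

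$$\min\{f(x)\mid g(x)\le 0,\ h(x)=0\},\tag{2.1}$$

with $f:R^n\to R$, $g:R^n\to R^m$ and $h:R^n\to R^{m_e}$. We write $a=(g,h)$, $A=a_x$, $y=(\lambda,\mu)$ and $L(x,y)=f(x)+y^Ta(x)$. For $v\in R^{m+m_e}$ let

$$\nu(v)=\max\{0;\ v^k,\ k\le m;\ |v^k|,\ k>m\},\qquad 
w^k(v)=\begin{cases}\nu(v)-v^k,&k\le m,\\ \nu(v)-|v^k|,&k>m.\end{cases}$$

The gaps $w^k$ are nonnegative, and comparison term by term gives

$$y^Tv\le \|y\|_1\,\nu(v)-\sum_k|y^k|\,w^k(v)\qquad\text{whenever }\lambda\ge0.\tag{2.2}$$

The constraint violation, the penalty function and the predicted change in the latter are

$$\psi(x)=\nu(a(x)),\qquad \gamma(x,c)=f(x)+c\psi(x),$$
$$\theta(x,p,c)=f_x(x)p+c\,\nu(a(x)+A(x)p)-c\psi(x).$$

Let $J(x)=\{k\mid w^k(a(x))=0\}$. At a feasible point this is the set of active constraints, equalities included. Thus $(x,y)$ is a Kuhn-Tucker pair for (2.1) when $\psi(x)=0$, $\nabla_xL(x,y)=0$, $\lambda\ge0$ and $y$ vanishes outside $J(x)$. The following hypotheses hold throughout.

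**H1.** $f$, $g$ and $h$ are continuously differentiable.

**H2.** For every $x$, the gradients $\nabla a^k(x)$, $k\in J(x)$, are linearly independent.

The multiplier estimate $\bar y(x)=(\bar\lambda(x),\bar\mu(x))$, which [1] adapts from Glad and Polak [17], minimizes over $y$ the function

$$\Phi(x,y)=\|\nabla_xL(x,y)\|^2+\sum_k\big(w^k(a(x))\,y^k\big)^2.$$

Given constants $b,\varepsilon>0$, put

$$\bar c(x)=b+\max\Big\{0,\ \sum_k\bar\lambda^k(x)+\|\bar\mu(x)\|_1\Big\},$$
$$T(x)=\min\Big\{\varepsilon,\ \big[\psi(x)+\|\nabla_xL(x,\bar y(x))\|^2\big]^2\Big\}.$$

**Proposition 1**

The functions $\bar y$ and $\bar c$ are well defined and continuous.

**Proof**

If the quadratic part of $\Phi(x,\cdot)$ vanishes at $y$, then $y$ vanishes outside $J(x)$ and $A(x)^Ty=0$, so $y=0$ by H2. Hence $\bar y(x)$ solves a positive definite linear system whose coefficients are continuous in $x$. □

At iteration $i$ the algorithm considers the program

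$$QP_i:\qquad \min\{f_x(x_i)p+\tfrac12p^TH_ip\mid \nu(a(x_i)+A(x_i)p)=0\}.$$

Since $H_i$ may be indefinite, the word "solution" in [1] needs an interpretation. The analysis there uses the Kuhn-Tucker point near zero supplied by [5]. Accordingly, **we take $p_i$ to be a Kuhn-Tucker point of $QP_i$ of least norm**, with multiplier $y_i=(\lambda_i,\mu_i)$. The Kuhn-Tucker points form a finite union of polyhedra, so $p_i$ exists whenever there are any. For a strictly convex program this is the ordinary solution. The appendix shows that the theorem fails if a global minimizer is demanded.

Let $J_i=\{k\le m\mid\lambda_i^k>0\}\cup\{k\mid k>m\}$. The correction $\tilde p_i$ is the least norm solution of

$$a^k(x_i+p_i)+a^k_x(x_i)p=0,\qquad k\in J_i,\tag{2.3}$$

provided this exists and is no longer than $p_i$. Otherwise $\tilde p_i=0$. Finally, for a fixed $\eta>0$, the first order direction $\bar p(x,c)$ minimizes the strongly convex function

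$$p\mapsto(\eta/2)\|p\|^2+\theta(x,p,c).\tag{2.4}$$

**Main Algorithm** (Mayne and Polak)

*Data:* $x_1$, $H_1$; $c_0,\delta>0$; $\beta,\delta_1\in(0,1)$. Initially $i=1$ and $j=0$.

*Step 1:* If $c_{i-1}\ge\bar c(x_i)$, put $c_i=c_{i-1}$. Otherwise put $c_i=\max\{c_{i-1}+\delta,\bar c(x_i)\}$.

*Step 2:* Go to Step 3 unless all of the following tests are passed:

- (T1) $p_i$ exists;
- (T2) $\|p_i\|\le\delta_1^{\,j}$;
- (T3) $\theta(x_i,p_i,c_i)\le-T(x_i)$.

Put $x_{i+1}=x_i+\alpha p_i+\alpha^2\tilde p_i$, using the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ for which

$$\gamma(x_{i+1},c_i)-\gamma(x_i,c_i)\le\alpha\,\theta(x_i,p_i,c_i)/8.\tag{2.5}$$

Increase $j$ by one and go to Step 4.

*Step 3:* With $\bar p=\bar p(x_i,c_i)$, put $x_{i+1}=x_i+\alpha\bar p$, using the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ for which

$$\gamma(x_{i+1},c_i)-\gamma(x_i,c_i)\le\alpha\,\theta(x_i,\bar p,c_i)/4.\tag{2.6}$$

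*Step 4:* Form $H_{i+1}$ (see §5), increase $i$ by one and return to Step 1.

We say that Step 2 is *executed* when its three tests are passed.

## 3. FIRST ORDER SUB-ALGORITHM

Given $x$, $c$ and a matrix $W$, consider the following conditions on a pair $(d,y)$, in which $v=a(x)+A(x)d$:

$$\nabla_xL(x,y)+Wd=0,\qquad\lambda\ge0,\qquad y^kw^k(v)=0\ \text{ for all }k,\tag{3.1}$$

$$\nu(v)=0\quad\text{or}\quad\|y\|_1=c.\tag{3.2}$$

The Kuhn-Tucker conditions for $QP_i$ are exactly (3.1) together with $\nu(v)=0$, where $x=x_i$ and $W$ is the symmetric part of $H_i$. The first order direction satisfies conditions of the same form.

**Proposition 2**

Let $c>0$.

(i) For each $x$ there is a $y$ with $\|y\|_1\le c$ such that $(\bar p(x,c),y)$ satisfies (3.1) and (3.2) with $W=\eta I$.

(ii) For each compact set $X$ and each $\rho>0$ there is a $\tau>0$ such that Step 3 reduces $\gamma(\cdot,c)$ by at least $\tau$ from any $x\in X$ with $\|\bar p(x,c)\|\ge\rho$.

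**Proof**

(i) The function $c\nu$ is the support function of $\{y\mid\lambda\ge0,\ \|y\|_1\le c\}$. The optimality condition for (2.4) therefore provides a $y$ in this set with $\nabla_xL(x,y)+\eta\bar p=0$ and $y^Tv=c\nu(v)$. By (2.2),

$$(c-\|y\|_1)\,\nu(v)+\sum_k|y^k|\,w^k(v)\le0.$$

Every term is nonnegative, so every term is zero.

(ii) By (i), $\bar p$ is bounded on $X$. The function $\nu$ is Lipschitz, and $f_x$ and $A$ are uniformly continuous on compact sets. Also $\theta(x,\cdot,c)$ is convex and vanishes at zero. Hence, uniformly on $X$ as $\alpha\downarrow0$,

$$\gamma(x+\alpha\bar p,c)-\gamma(x,c)=\theta(x,\alpha\bar p,c)+o(\alpha)\le\alpha\,\theta(x,\bar p,c)+o(\alpha).$$

Comparison with $p=0$ in (2.4) gives $\theta(x,\bar p,c)\le-\eta\|\bar p\|^2/2$. So when $\|\bar p\|\ge\rho$, (2.6) holds for all $\alpha\le\alpha_0$, where $\alpha_0\in(0,1]$ is independent of $x$. Take $\tau=\beta\alpha_0\eta\rho^2/8$. □

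## 4. GLOBAL CONVERGENCE

We can now pass to the limit without regard to which subproblem produced the direction.

**Proposition 3**

Let $(d_i,y_i)$ satisfy (3.1) and (3.2) at $x_i$, with bounded matrices $W_i$ and a fixed $c$. Suppose that $x_i\to x$, $d_i\to0$ and $c\ge\bar c(x)$. Then $(x,\bar y(x))$ is a Kuhn-Tucker pair for (2.1), $y_i\to\bar y(x)$, and $y_i$ vanishes outside $J(x)$ for large $i$.

**Proof**

Since $v_i=a(x_i)+A(x_i)d_i\to a(x)$, the gaps $w^k(v_i)$ with $k\notin J(x)$ are eventually positive. The corresponding $y_i^k$ then vanish, and (3.1) gives

$$\sum_{k\in J(x)}y_i^k\,\nabla a^k(x_i)\to-\nabla f(x).$$

By H2, $y_i$ converges. Its limit $y$ vanishes outside $J(x)$ and satisfies $\lambda\ge0$ and $\nabla_xL(x,y)=0$. Thus $\Phi(x,y)=0$, so $y=\bar y(x)$ and

$$\|y\|_1=\bar c(x)-b<c.$$

For large $i$ the second alternative in (3.2) is therefore impossible. Hence $\nu(v_i)=0$, and in the limit $\psi(x)=0$. □

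**Theorem 1**

Let H1 and H2 hold, and let the algorithm generate bounded infinite sequences $\{x_i\}$ and $\{H_i\}$. Then $c_i$ is eventually equal to a constant $c$, the values $\gamma(x_i,c)$ converge, and $x_{i+1}-x_i\to0$. At every accumulation point $\hat x$ we have $c\ge\bar c(\hat x)$, and $(\hat x,\bar y(\hat x))$ is a Kuhn-Tucker pair.

**Proof**

Step 1 raises the parameter only when it is below $\sup_i\bar c(x_i)<\infty$, and then by at least $\delta$. So $c_i=c\ge\bar c(x_i)$ for large $i$, and $c\ge\bar c(\hat x)$ by continuity. The right hand sides of (2.5) and (2.6) are nonpositive. Hence the bounded sequence $\gamma(x_i,c)$ is eventually nonincreasing, and converges.

Let $d_i$ be $p_i$ or $\bar p(x_i,c_i)$, according as Step 2 or Step 3 is executed. Then $d_i\to0$. For Step 2 this follows from (T2), since each execution increases $j$. For Step 3 it follows from Proposition 2(ii), since the reductions in $\gamma$ tend to zero. Consequently $\|x_{i+1}-x_i\|\le2\|d_i\|\to0$. Now apply Proposition 3 along a subsequence converging to $\hat x$. □

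## 5. RATE OF CONVERGENCE

We add the remaining hypotheses of [1], except that H1A there asks for three derivatives.

**H1A.** $f$, $g$ and $h$ are twice continuously differentiable.

**H3.** At each Kuhn-Tucker pair $(\hat x,\hat y)$, the multipliers of the active inequalities are positive, and $L_{xx}(\hat x,\hat y)$ is positive definite on $\{p\mid a_x^k(\hat x)p=0,\ k\in J(\hat x)\}$.

**H4.** The algorithm generates a bounded infinite sequence $\{x_i\}$.

The matrices are formed by the secant rule of [1]. Let $l\equiv i \pmod n$, let $u_l$ be the $l$th unit vector, and let

$$\Delta_i=\min\{\|x_{i+1}-x_i\|,\ \|\bar\lambda(x_{i+1})-\bar\lambda(x_i)\|,\ \|\bar\mu(x_{i+1})-\bar\mu(x_i)\|,\ \varepsilon\}.$$

Column $l$ of $H_i$ is replaced by the difference quotient of $\nabla_xL(\cdot,\bar y(x_{i+1}))$ at $x_{i+1}$ with increment $\Delta_iu_l$. This quotient equals

$$\int_0^1L_{xx}\big(x_{i+1}+t\Delta_iu_l,\ \bar y(x_{i+1})\big)\,u_l\,dt,\tag{5.1}$$

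and we use (5.1) also when $\Delta_i=0$, a case left undefined in [1].

By (5.1) and H4, $\{H_i\}$ is bounded, so Theorem 1 applies. Fix an accumulation point $\hat x$ and the final parameter $c$, which we drop from $\gamma$ and $\theta$. Write

$$\hat y=\bar y(\hat x),\qquad \hat H=L_{xx}(\hat x,\hat y),\qquad J=J(\hat x),\qquad r=(a^k)_{k\in J},\qquad R=r_x,$$

and let $e=x-\hat x$ and $e_i=x_i-\hat x$. Estimates in $O$ and $o$ are understood as inequalities, so the case $e=0$ is not exceptional. Define

$$S(x)=c\psi(x)-\hat y^Ta(x),\qquad V(x)=S(x)+e^T\hat He.$$

Since $\gamma=L(\cdot,\hat y)+S$, $S(\hat x)=0$ and $\nabla_xL(\hat x,\hat y)=0$, Taylor's theorem gives

$$\gamma(x)-\gamma(\hat x)=S(x)+\tfrac12e^T\hat He+o(\|e\|^2).\tag{5.2}$$

**Proposition 4**

There is a $\sigma>0$ such that, for all $x$ near $\hat x$,

$$V(x)\ge\sigma\big(\psi(x)+\|e\|^2\big),\qquad\gamma(x)-\gamma(\hat x)\ge V(x)/3.\tag{5.3}$$

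**Proof**

Since $c\ge\bar c(\hat x)=\|\hat y\|_1+b$, (2.2) gives

$$S(x)\ge b\psi(x)+\sum_k|\hat y^k|\,w^k(a(x)).$$

Thus $S\ge0$, and $|h^k|\le\psi=O(S)$. An active inequality has a positive multiplier, so for it $g^k=\psi-w^k=O(S)$ too. Therefore

$$R(\hat x)e=r(x)+O(\|e\|^2)=O(S+\|e\|^2).$$

The component $e^\perp$ of $e$ orthogonal to the null space of $R(\hat x)$ obeys the same bound. By H3 there is a $\sigma_0>0$ such that

$$e^T\hat He\ge\sigma_0\|e\|^2-O(\|e\|\,\|e^\perp\|)\ge\sigma_0\|e\|^2-o(S+\|e\|^2).$$

Adding $S$ and using $S\ge b\psi$ proves the first inequality. Since $S\ge0$, the right hand side of (5.2) is at least $V/2-o(\|e\|^2)$, and the second inequality follows from the first. □

**Proposition 5**

$x_i\to\hat x$ and $H_i\to\hat H$.

**Proof**

By Theorem 1, $\gamma(x_i)\to\gamma(\hat x)$. By (5.3) there is a $\rho>0$ such that $\gamma(x)-\gamma(\hat x)\ge\sigma\|e\|^2/3$ whenever $\|e\|\le2\rho$. For large $i$, therefore, no iterate satisfies $\rho\le\|e_i\|\le2\rho$, and the steps are shorter than $\rho$. The iterates enter the ball $\|e\|<\rho$ infinitely often, so they eventually remain in it. The same growth inequality now gives $e_i\to0$.

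Since $\Delta_i\to0$, $\bar y(x_i)\to\hat y$ and every column is renewed once in $n$ iterations, (5.1) gives $H_i\to\hat H$. □

We next estimate the solution of the quadratic program, whether or not the algorithm uses it.

**Proposition 6**

For large $i$, (T1) is passed, $J_i=J$ and $r(x_i)+R(x_i)p_i=0$. Moreover

$$\|e_i+p_i\|+\|y_i-\hat y\|=o(\|e_i\|).\tag{5.4}$$

**Proof**

Let $W_i$ be the symmetric part of $H_i$ and let $R_i=R(x_i)$. For $y$ vanishing outside $J$, the equations $\nabla_xL(x_i,y)+W_ip=0$ and $r(x_i)+R_ip=0$ can be written

$$\begin{bmatrix}W_i&R_i^T\\R_i&0\end{bmatrix}\begin{bmatrix}e_i+p\\y_J-\hat y_J\end{bmatrix}=\begin{bmatrix}W_ie_i-\nabla_xL(x_i,\hat y)\\R_ie_i-r(x_i)\end{bmatrix}.\tag{5.5}$$

The right hand side is $o(\|e_i\|)$, because $W_i\to\hat H$. The matrix has a nonsingular limit: a null vector $(s,t)$ of the limit satisfies $R(\hat x)s=0$ and $s^T\hat Hs=0$, so $s=0$ by H3 and then $t=0$ by H2. For large $i$, then, (5.5) has a unique solution $(p,y)$, and it obeys the estimate (5.4).

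This solution tends to $(0,\hat y)$. Eventually it satisfies the linearized inequalities outside $J$ strictly, and has positive multipliers for those in $J$. It is thus a Kuhn-Tucker pair for $QP_i$. Hence $p_i$ exists and, having least norm, tends to zero.

By Proposition 3, $y_i\to\hat y$ and $y_i$ eventually vanishes outside $J$. So $J_i=J$ by H3. By complementarity, $(p_i,y_i)$ is the solution of (5.5). □

**Proposition 7**

The trial point $x_i^+=x_i+p_i+\tilde p_i$ satisfies $\|x_i^+-\hat x\|=o(\|e_i\|)$. For large $i$, (T3) is passed and (2.5) holds with $\alpha=1$.

**Proof**

By Proposition 6, $p_i=-e_i+o(\|e_i\|)$ and $r(x_i+p_i)=O(\|e_i\|^2)$, and (2.3) reads $R_ip=-r(x_i+p_i)$. Since $R(\hat x)$ has full row rank, the least norm solution exists and is $O(\|e_i\|^2)$. It is eventually no longer than $p_i$, and so equals $\tilde p_i$. This proves the first assertion. It also gives

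$$r(x_i^+)=r(x_i+p_i)+R_i\tilde p_i+O(\|e_i\|\,\|\tilde p_i\|)=O(\|e_i\|^3).$$

Near $\hat x$ the inequalities outside $J$ hold strictly, so $S=O(\|r\|)$. Put $V_i=V(x_i)$, and recall from (5.3) that $\psi(x_i)+\|e_i\|^2=O(V_i)$. Applying (5.2) at $x_i^+$ gives $\gamma(x_i^+)-\gamma(\hat x)=o(V_i)$, whence

$$\gamma(x_i^+)-\gamma(x_i)\le-V_i/3+o(V_i).\tag{5.6}$$

Next, $p_i$ is feasible for $QP_i$, and $\hat y^TA(x_i)p_i=-\hat y^Ta(x_i)$ by Proposition 6. Therefore

$$\theta(x_i,p_i)=f_x(x_i)p_i-c\psi(x_i)=L_x(x_i,\hat y)p_i-S(x_i)=-V_i+o(V_i),\tag{5.7}$$

where the last equality uses $\nabla_xL(x_i,\hat y)=\hat He_i+o(\|e_i\|)$ and (5.4).

Finally, $\Phi(\cdot,\hat y)$ is a sum of squares of locally Lipschitz functions vanishing at $\hat x$. By the minimizing property of $\bar y$,

$$\|\nabla_xL(x_i,\bar y(x_i))\|^2\le\Phi(x_i,\hat y)=O(\|e_i\|^2),$$

so that

$$T(x_i)=O(V_i^2)=o(V_i).\tag{5.8}$$

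Now (5.7) and (5.8) give (T3), while (5.6) and (5.7) give (2.5) with $\alpha=1$. □

Only (T2) remains, and it is dealt with in the proof of the main result.

**Theorem 2**

Let H1A, H2, H3 and H4 hold, with $p_i$ chosen as in §2 and $H_i$ formed by (5.1). Then $\{x_i\}$ converges to a Kuhn-Tucker point $\hat x$ of (2.1), with multiplier $\hat y$. For all large $i$, Step 2 is executed with $\alpha=1$, and

$$\|x_{i+1}-\hat x\|+\|y_i-\hat y\|=o(\|x_i-\hat x\|).\tag{5.9}$$

**Proof**

Convergence follows from Theorem 1 and Proposition 5. By Propositions 6 and 7 there is an $i_0$ such that, for $i\ge i_0$, (T1) and (T3) are passed, $\alpha=1$ satisfies (2.5), and

$$\|e_i\|/2\le\|p_i\|\le2\|e_i\|,\qquad\|x_i^+-\hat x\|\le(\delta_1/4)\|e_i\|.$$

Step 2 is executed at some $i\ge i_0$. Otherwise $j$ would remain fixed while $p_i\to0$, and (T2) would eventually be passed. Whenever Step 2 is executed at an $i\ge i_0$, we have $x_{i+1}=x_i^+$ and

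$$\|p_{i+1}\|\le2\|e_{i+1}\|\le\delta_1\|p_i\|\le\delta_1^{\,j+1},$$

so it is executed at $i+1$ as well. Thus $x_{i+1}=x_i^+$ for all large $i$, and (5.9) follows from Propositions 6 and 7. □

In [1] the rate is expressed through $z_i=(x_i,y_{i-1})$. With $\hat z=(\hat x,\hat y)$, (5.9) gives $\|z_{i+1}-\hat z\|=o(\|z_i-\hat z\|)$. Hence $\|z_{i+1}-z_i\|=(1+o(1))\|z_i-\hat z\|$, and so $\|z_{i+2}-z_{i+1}\|=o(\|z_{i+1}-z_i\|)$. This is the final estimate (5.62) of [1].

## 6. CONCLUSION

We have proved the main theorem of Mayne and Polak for their algorithm, with the subproblem solution and a zero secant increment interpreted as in §2 and §5. The proof needs one derivative fewer than theirs, and gives a Q-superlinear rate for $\{x_i\}$ itself. Boundedness of the iterates and strict complementarity remain assumptions.

Two features of the argument deserve mention. First, the secant rule enters only through the boundedness of $\{H_i\}$ and the implication $x_i\to\hat x\Rightarrow H_i\to\hat H$. Any rule with these two properties may replace it.

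Second, Theorem 1 uses (T3) only to ensure that $\gamma$ does not increase. It therefore does not matter that $T$ can vanish away from Kuhn-Tucker points, as it does at the origin for $\min\{-x\mid -x\le0\}$. The separate global result of [1], Theorem 2 there, is stated without bounds on $\{x_i\}$ or $\{H_i\}$. We neither use nor claim it in that generality.

## APPENDIX

The following example, which is not used in the proofs, explains the convention of §2.

**Proposition A1**

If (T1) is taken to require a global minimizer of $QP_i$, then convergence under H1A, H2, H3 and H4 may be only linear.

**Proof**

Let $x=(s,t)$, $f(x)=-\exp(-s)+\eta t^2/4$ and $g(x)=-s$, with no equalities. The only Kuhn-Tucker point is the origin, with multiplier $1$, and H1A, H2 and H3 hold. Start from $x_1=(0,1)$ and $H_1=\operatorname{diag}(-1,\eta/2)$.

By (5.1), the leading entry of $H_i$ is always negative. Every $QP_i$ is therefore unbounded below, and Step 3 is always executed. At $x_i=(0,t)$ we have $\bar\lambda=1$, so $c_i>1$, $\bar p=(0,-t/2)$ and $\theta=-\eta t^2/4$. The full step changes $\gamma$ by $-3\eta t^2/16\le\theta/4$, and is accepted. Hence $x_{i+1}=x_i/2$ for all $i$. □
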